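# A Short Correctness Proof for an Incremental Decision Procedure for Modal Logic with Eventualities

Claude

*Autonomous unpublished manuscript*

We give a short proof that Kaminski and Smolka's incremental tableau procedure decides satisfiability in exponential time for basic modal logic with the modalities $\Diamond^*$ and $\Box^*$. The procedure is unchanged. We express every condition it checks as reachability in one graph, so that its two pruning algorithms become instances of a single rule. Correctness then rests on two direct inductions, which show that the pruning algorithms bound the satisfiable clauses of any tableau from below and from above. The proof needs no auxiliary class of syntactic models, no completion of tableaux, and no confluence argument.

## 1 Introduction

Satisfiability for modal logic with eventualities is EXPTIME-complete. The lower bound comes from Fischer and Ladner's work on PDL [2], and the upper bound from Pratt [9, 10], who builds an exponentially large graph and then deletes its unsatisfiable nodes. Goré and Widmann [3] evaluate such a graph while it is under construction and can therefore stop early.

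Kaminski and Smolka [7] isolate this idea in a procedure called IDP for the logic K\*, which is basic modal logic with $\Diamond^*$ and $\Box^*$. IDP interleaves three activities in any order: it extends a tableau, recognizes satisfiable clauses by eager pruning, and recognizes unsatisfiable clauses by cautious pruning. Their main result is that IDP never gets stuck, stops in exponential time, and answers correctly.

Their proof, the simplest we know for this procedure, depends on about twenty numbered statements arranged in layers. Models are obtained from syntactic structures called demos, and demos from evident tableaux. Evidence is then shown to characterize satisfiability in complete tableaux. Cautious pruning is justified by completing the current tableau, applying this characterization in both directions, and transferring the result back.

We prove the same result with less machinery. Our main observation is that a clash, a diamond, a disjunction and an eventuality all make the same kind of *demand*: a certain goal must be reachable through unmarked clauses. Eager pruning insists on reaching the goal. Cautious pruning is also content with reaching a link that has not been built yet. One rule thus replaces the five eager and four cautious conditions of [7], and the combinatorial facts about IDP follow without distinguishing kinds of clauses or formulas.

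Only two arguments about models remain. If $\mathcal E^{\mathcal T}$ and $\mathcal V^{\mathcal T}$ are the sets of clauses that survive eager and cautious pruning of a tableau $\mathcal T$, we show

$$\mathcal E^{\mathcal T}\ \subseteq\ \{\,C\in\mathcal T\mid C\text{ satisfiable}\,\}\ \subseteq\ \mathcal V^{\mathcal T}.$$

Each inclusion is one induction, carried out in $\mathcal T$ itself, and neither uses the other.

Several ingredients are inherited. Tableaux, runs and plans for eventualities, and the procedure come from [7]. So do the ideas of cutting and joining plans (Lemmas 8.2 and 8.9 there) and the induction measure of our Section 7 (Lemma 6.6 there, for complete tableaux). Reading Hintikka sets off tableau paths, as we do in Section 6, is a standard technique in the tradition of Pratt [10]. Hausmann, Schröder and Egger [4, 5] give incremental procedures for richer fixed point logics. In [5] they describe the evaluation of a partial tableau by fixed points, using a different algorithm that tracks sets of pending eventualities, and reduce soundness to fully expanded tableaux. Laveaux, Wesselink and Willemse [8] study the analogous evaluation problem for incomplete parity games. The theory of demos is developed further in Kaminski's thesis [6].

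We begin with the logic and its tableaux. Next come demands and the pruning rule, followed by the two inclusions. We then state IDP and prove it correct. The last section proves a refinement that is mentioned without proof in [7].

## 2 Formulas and Models

The **formulas** of K\* are given by

$$s ::= p \mid \neg p \mid s\vee s \mid s\wedge s \mid \Diamond s \mid \Box s \mid \Diamond^* s \mid \Box^* s$$

where $p$ is a **predicate**. We abbreviate $\Diamond\Diamond^*s$ to $\Diamond^+s$ and $\Box\Box^*s$ to $\Box^+s$. The formulas $\Diamond^*s$ and $\Diamond^+s$ are the **eventualities for** $s$. The size of $s$ is written $|s|$.

A **model** has a nonempty set of states, a transition relation $\to$, and a set of states for each predicate. Satisfaction $w\models s$ is defined as usual. The modalities $\Diamond$ and $\Box$ quantify over the $\to$-successors of $w$, while $\Diamond^*$ and $\Box^*$ quantify over the states $w'$ with $w\to^*w'$, where $\to^*$ is the reflexive transitive closure. A state satisfies a set of formulas if it satisfies each member. A formula or set is **satisfiable** if some state of some model satisfies it.

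All formulas are taken from a fixed **formula universe** $\mathcal F$. This is a finite set that is closed under subformulas and contains $\Diamond^+s$ with $\Diamond^*s$, and $\Box^+s$ with $\Box^*s$. The least universe containing $s$ has at most $2|s|$ elements.

Satisfiability for K\* is EXPTIME-hard ([2]; see [1], Theorem 6.52). This is the only result we import, and we need it only to call an exponential time bound optimal.

## 3 Tableaux

We recall the tableaux of [7]. The **literals** are the formulas $p$, $\neg p$, $\Diamond s$ and $\Box s$. The **disjunctive** formulas are $s\vee t$, with **alternatives** $s$ and $t$, and $\Diamond^*s$, with alternatives $s$ and $\Diamond^+s$. A disjunctive formula holds at a state exactly if one of its alternatives does.

A **clause** is a nonempty set of literals and disjunctive formulas. Each formula $s$ is equivalent to its **induced clause** $\lfloor s\rfloor$:

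$$\lfloor s\wedge t\rfloor=\lfloor s\rfloor\cup\lfloor t\rfloor,\qquad \lfloor\Box^*s\rfloor=\lfloor s\rfloor\cup\{\Box^+s\},\qquad \lfloor s\rfloor=\{s\}\ \text{ otherwise.}$$

A clause is **clashed** if it contains some $p$ together with $\neg p$. An unclashed clause is an **$\alpha$-clause** if it consists of literals, and a **$\beta$-clause** otherwise. A **link** $C\binom uv D$, with **source** $C$ and **target** $D$, is of one of two kinds:

- An **$\alpha$-link**: $C$ is an $\alpha$-clause, $u=\Diamond v\in C$, and $D=\lfloor v\rfloor\cup\bigcup_{\Box t\in C}\lfloor t\rfloor$.
- A **$\beta$-link**: $C$ is a $\beta$-clause, $v$ is an alternative of $u\in C$, and $D=(C\setminus\{u\})\cup\lfloor v\rfloor$.

The **weight** of a clause is the total size of its disjunctive formulas.

**Proposition 3.1** Let $C\binom uv D$ be a link.

1. If it is an $\alpha$-link, $w\models C$, $w\to w'$ and $w'\models v$, then $w'\models D$.
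2. If it is a $\beta$-link, $w\models C$ and $w\models v$, then $w\models D$.
3. If it is a $\beta$-link, then $D$ has smaller weight than $C$.

**Proof** Parts (1) and (2) hold because $t$ and $\lfloor t\rfloor$ are equivalent. For (3), the defining equations show that $\lfloor v\rfloor$ has weight at most $|v|$. Now either $|v|<|u|$, or $v$ is a literal and $\lfloor v\rfloor$ has weight $0$. ∎

A **tableau** $\mathcal T$ is a set of clauses and links that contains the source and target of each of its links, and in which $\beta$-links with the same source have the same upper formula $u$. The **successors** of a clause are the targets of its links in $\mathcal T$.

A link with source in $\mathcal T$ is **missing** from $\mathcal T$ if it is not in $\mathcal T$ but belongs to some tableau containing $\mathcal T$. A clause of $\mathcal T$ is **expanded** if it is not the source of a missing link. So an expanded $\alpha$-clause has all its links, and an expanded $\beta$-clause has the links for both alternatives of one of its formulas.

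## 4 Demands

A clause $C$ has two kinds of **demands**.

- A **choice** of $C$ is a set of links from $C$, one of which has to be taken. An $\alpha$-clause has one choice $\{\ell\}$ for each link $\ell$ from it. Any other clause has a single choice, the set of all links from it. For a clashed clause this set is empty.
- A **claim** $e\mid C$ is given by an eventuality $e\in C$.

We regard every demand as tagged with its clause. A demand can **move** along links from its clause, either to a demand of the target or to a special symbol $\checkmark$:

1. A choice moves to $\checkmark$ along each of its links.
2. $\Diamond^*s\mid C$ moves to $\checkmark$ along a link $C\binom{\Diamond^*s}{s}D$.
3. $\Diamond^+s\mid C$ moves to $\Diamond^*s\mid D$ along a link $C\binom{\Diamond^+s}{\Diamond^*s}D$.
4. $e\mid C$ moves to $e'\mid D$ along any $\beta$-link from $C$ to $D$, if $e\in C$ and $e'\in D$ are eventualities for the same formula.

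Demands and moves do not depend on a tableau. Now let $\mathcal T$ be a tableau and $\gamma$ a demand of one of its clauses. We call $\gamma$ **open** if it can move along a link missing from $\mathcal T$. An expanded clause has no open demands.

A demand of a $\beta$-clause can move along every link from that clause. For a choice this is rule (1). For a claim $e\mid C$, the link keeps $e$ or replaces it by an alternative, and rule (2) or (4) applies. Hence *a demand of a $\beta$-clause is open if and only if the clause is not expanded*.

Consider a finite, possibly empty sequence of moves that starts at $\gamma$ and uses only links of $\mathcal T$. It is a **run** for $\gamma$ if it ends in $\checkmark$, and a **plan** for $\gamma$ if it ends in $\checkmark$ or in an open demand. It lies **within** a set $X$ if $X$ contains the clause of $\gamma$ and the targets of all links used.

A set $X$ of clauses of $\mathcal T$ is

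- **evident** if every demand of a clause in $X$ has a run within $X$;
- **viable** if every demand of a clause in $X$ has a plan within $X$.

Both properties are preserved by unions. So $\mathcal T$ has a largest evident set $\mathcal E^{\mathcal T}$ and a largest viable set $\mathcal V^{\mathcal T}$. Since runs are plans, $\mathcal E^{\mathcal T}\subseteq\mathcal V^{\mathcal T}$. The clauses of $\mathcal T$ outside $\mathcal V^{\mathcal T}$ are called **refuted** and form the set $\mathcal R^{\mathcal T}$.

**Lemma 4.1 (Joining)** If all clauses in $\mathcal V^{\mathcal T}\setminus\mathcal E^{\mathcal T}$ are expanded, then $\mathcal V^{\mathcal T}=\mathcal E^{\mathcal T}$.

**Proof** Take a plan within $\mathcal V^{\mathcal T}$ that is not a run. It ends in an open demand, whose clause is not expanded and hence lies in $\mathcal E^{\mathcal T}$. This demand has a run within $\mathcal E^{\mathcal T}$, and appending it turns the plan into a run within $\mathcal V^{\mathcal T}$. So $\mathcal V^{\mathcal T}$ is evident. ∎

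**Lemma 4.2 (Cutting)** If $\mathcal T\subseteq\mathcal U$ are tableaux, then $\mathcal E^{\mathcal T}\subseteq\mathcal E^{\mathcal U}$ and $\mathcal R^{\mathcal T}\subseteq\mathcal R^{\mathcal U}$.

**Proof** Runs in $\mathcal T$ are runs in $\mathcal U$, which gives the first inclusion. For the second, take a plan in $\mathcal U$ that starts at a clause of $\mathcal T$, and keep its longest prefix that uses only links of $\mathcal T$. The prefix ends in $\checkmark$, or in a demand that can move along a link that is in $\mathcal U\setminus\mathcal T$ or is missing from $\mathcal U$. Such a link is missing from $\mathcal T$, so the prefix is a plan in $\mathcal T$. Hence $\mathcal V^{\mathcal U}\cap\mathcal T$ is viable in $\mathcal T$ and is contained in $\mathcal V^{\mathcal T}$. ∎

## 5 Pruning

Pruning works on a tableau $\mathcal T$ in which a set $S$ of clauses is marked. A step of **eager pruning** marks an unmarked clause that has a demand with no run within the unmarked clauses. **Cautious pruning** is the same rule with "plan" in place of "run".

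**Lemma 5.1** Let $Z=\mathcal E^{\mathcal T}$ for eager pruning and $Z=\mathcal V^{\mathcal T}$ for cautious pruning. If no clause of $Z$ is marked initially, then none is ever marked, and once no step applies, the unmarked clauses are exactly those of $Z$.

**Proof** The demands of clauses in $Z$ have runs (respectively, plans) within $Z$, so no clause of $Z$ can be the first to be marked. If no step applies, the unmarked clauses form an evident (respectively, viable) set, which is contained in $Z$. ∎

The rest of this section checks that we have only rephrased the definitions of [7]. For claims, rules (2)–(4) are the three rules that define runs there, and the open claims are those for which the empty path is declared a plan.¹ For an unmarked clause $C$, the table spells out when a demand fails. The numbers are those of the pruning conditions in Sections 7 and 8 of [7].

| Demand of $C$ | No run avoids $S$ | No plan avoids $S$ |
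|---|---|---|
| the choice, $C$ clashed | always (1) | always (1) |
| some choice, $C$ an $\alpha$-clause | $C$ is not expanded (2) or has a successor in $S$ (3) | $C$ has a successor in $S$ (2) |
| the choice, $C$ a $\beta$-clause | all successors are in $S$ (4) | $C$ is expanded and all successors are in $S$ (3) |
| some claim | every run meets $S$ (5) | every plan meets $S$ (4) |

So the pruning relations agree step by step. Likewise, the first three evidence conditions of [7] say that all choices have runs, and the fourth says that all claims do. Thus $\mathcal E^{\mathcal T}$ has its original meaning. By Lemma 5.1 so does $\mathcal R^{\mathcal T}$, which [7] defines as the result of exhaustive cautious pruning from $\emptyset$.

¹ In [7], the rule for $\beta$-links writes $\Diamond^\sigma s$ for both $e$ and $e'$. The two occurrences must be allowed to differ, since otherwise the satisfiable formula $\Diamond^*p\wedge\neg p$ would be refuted. One may also read the rule narrowly, with $e'=e$ except that $\Diamond^*s$ becomes $\Diamond^+s$ along a link annotated $\binom{\Diamond^*s}{\Diamond^+s}$. All our proofs apply verbatim to that reading too.

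## 6 Evidence

We now prove the first inclusion by reading a model off the links of an evident set.

**Theorem 6.1** For every tableau $\mathcal T$, all clauses in $\mathcal E^{\mathcal T}$ are satisfiable.

**Proof** Assume $\mathcal E^{\mathcal T}\ne\emptyset$, and consider only clauses in $\mathcal E^{\mathcal T}$ and links of $\mathcal T$ between them. Since choices have runs, every $\alpha$-clause has all its links, and every other clause has a $\beta$-link. Write $C\Rightarrow D$ if $D$ is an $\alpha$-clause reached from $C$ by zero or more $\beta$-links. By Proposition 3.1 (3), every $C$ has such a $D$.

The states of our model are the $\alpha$-clauses. A predicate holds at $D$ if it belongs to $D$. We put $D\to D'$ if an $\alpha$-link leads from $D$ to some $C$ with $C\Rightarrow D'$. For a state $D$ let

$$H(D)=\{\,t\mid \lfloor t\rfloor\subseteq C\text{ for some }C\text{ with }C\Rightarrow D\,\}.$$

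A $\beta$-link removes just one formula, which is disjunctive, and inserts the induced clause of an alternative. As $D$ contains only literals, this gives (a) below. Then (b) follows from (a) and the definition of $\alpha$-links.

(a) Every literal in $H(D)$ is in $D$. Every disjunctive formula in $H(D)$ has an alternative in $H(D)$.

(b) If $\Box t\in H(D)$ and $D\to D'$, then $t\in H(D')$.

We show by induction on $s$ that $s\in H(D)$ implies $D\models s$, for all states $D$.

- $s=p$ or $s=\neg p$. By (a), $s\in D$, and $D$ is not clashed.
- $s=t\wedge t'$. Both conjuncts are in $H(D)$, by the definition of $\lfloor s\rfloor$.
- $s=t\vee t'$. One disjunct is in $H(D)$, by (a).
- $s=\Box t$. Apply (b).
- $s=\Diamond t$. By (a), $s\in D$, so a link leads from $D$ to some $C\supseteq\lfloor t\rfloor$. Choose $D'$ with $C\Rightarrow D'$. Then $D\to D'$ and $t\in H(D')$.
- $s=\Box^*t$. Any $H(D')$ that contains $s$ also contains $t$ and $\Box s$, by the definition of $\lfloor s\rfloor$. By (b), $s$ therefore propagates along transitions, and $t\in H(D')$ whenever $D\to^*D'$.
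- $s=\Diamond^*t$. By (a), either $t\in H(D)$, which suffices, or $\Diamond^+t\in D$. In the latter case a run for $\Diamond^+t\mid D$ gives a path of links from $D$ to some $C\supseteq\lfloor t\rfloor$. Prolong it to a state $D'$ with $C\Rightarrow D'$, so that $t\in H(D')$. Splitting the path at its $\alpha$-clauses shows $D\to^*D'$.

Finally, $C\Rightarrow D$ implies $C\subseteq H(D)$ and hence $D\models C$. ∎

## 7 Viability

For the second inclusion we let a model guide each demand through the tableau, until the demand is met or becomes open.

**Theorem 7.1** For every tableau $\mathcal T$, the set $X$ of its satisfiable clauses is viable. Hence all clauses in $\mathcal R^{\mathcal T}$ are unsatisfiable.

**Proof** Let $\gamma$ be a demand of a clause $C\in\mathcal T$, and let $w\models C$ in some model. Then $C$ is not clashed. An open demand has the empty plan, so in each case below we may assume that $\gamma$ is not open. If $C$ is an $\alpha$-clause, the link along which $\gamma$ moves is then in $\mathcal T$. If $C$ is a $\beta$-clause, it is expanded, so $\mathcal T$ has the links for both alternatives of some $u\in C$. We use Proposition 3.1 throughout.

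Suppose $\gamma$ is a choice. If $C$ is an $\alpha$-clause, the target of the link in $\gamma$ holds at some successor of $w$. If $C$ is a $\beta$-clause, then $w$ satisfies an alternative of $u$ and hence the target of its link. Either way, a single move gives a run within $X$.

Suppose $\gamma=e\mid C$, where $e$ is an eventuality for $s$. Then there is a path of some length $n$ from $w$ to a state satisfying $s$, with $n>0$ if $e=\Diamond^+s$. We obtain a plan within $X$, for all such $e$, $C$ and $w$, by induction on $n$ and, for equal $n$, on the weight of $C$.

1. $C$ is an $\alpha$-clause. Then $e=\Diamond^+s$ and $\gamma$ moves to a claim $\Diamond^*s\mid D$. The next state on the path satisfies $D$, and the rest of the path has length $n-1$.
2. $C$ is a $\beta$-clause and $u\ne e$. Take the link for an alternative of $u$ that holds at $w$. It moves $\gamma$ to $e\mid D$, where $w\models D$ and $D$ has smaller weight.
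3. $C$ is a $\beta$-clause, $u=e=\Diamond^*s$, and $n>0$. Then $w\models\Diamond^+s$. The link for this alternative moves $\gamma$ to $\Diamond^+s\mid D$, where $w\models D$ and $D$ has smaller weight.
4. $C$ is a $\beta$-clause, $u=e=\Diamond^*s$, and $n=0$. Then $w\models s$. The link for this alternative moves $\gamma$ to $\checkmark$, and $w$ satisfies its target.

In case (4) the move is a run within $X$. In the other cases we prefix the move to the plan given by the induction hypothesis. ∎

## 8 The Incremental Decision Procedure

Figure 1 shows IDP. We allow a Refute step to prune for any positive number of steps, which covers both stepwise and exhaustive cautious pruning. Following [7], a tableau $\mathcal T$ is a **certificate** for $s$ if $\lfloor s\rfloor\in\mathcal R^{\mathcal T}\cup\mathcal E^{\mathcal T}$ and all clauses of $\mathcal T$ are reachable from $\lfloor s\rfloor$ along its links.

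> **Input:** a formula $s$
>
> Start with $\mathcal T=\{\lfloor s\rfloor\}$ and $\mathcal R=\mathcal E=\emptyset$.
>
> As long as $\lfloor s\rfloor\notin\mathcal R\cup\mathcal E$, perform any of the following steps that strictly enlarges the set it updates:
>
> - **Expand.** Add to $\mathcal T$ a missing link with source outside $\mathcal R\cup\mathcal E$, together with its target.
> - **Refute.** Starting with $\mathcal R$ marked, do one or more steps of cautious pruning. Set $\mathcal R$ to the marked clauses.
> - **Confirm.** Starting with $\mathcal R$ marked, do eager pruning until no step applies. Set $\mathcal E$ to the unmarked clauses.
>
> **Output:** SAT if $\lfloor s\rfloor\in\mathcal E$, else UNSAT

Figure 1: The procedure IDP of Kaminski and Smolka

**Theorem 8.1** For every formula $s$ of K\* and every way of selecting steps, IDP has the following properties.

1. At all times, $\mathcal T$ is a tableau whose clauses are reachable from $\lfloor s\rfloor$, and $\mathcal R\subseteq\mathcal R^{\mathcal T}$ and $\mathcal E\subseteq\mathcal E^{\mathcal T}$.
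2. As long as $\lfloor s\rfloor\notin\mathcal R\cup\mathcal E$, some step is possible.
3. The loop ends after $2^{O(|s|)}$ steps. A possible step can be found, and any step can be executed, in deterministic time $2^{O(|s|)}$.
4. The final tableau is a certificate for $s$, and the output is SAT if and only if $s$ is satisfiable.

**Proof**

1. The assertions hold initially. Expand preserves them by Lemma 4.2, and Refute by Lemma 5.1. Since $\mathcal R$ is disjoint from $\mathcal V^{\mathcal T}\supseteq\mathcal E^{\mathcal T}$, Lemma 5.1 also shows that Confirm sets $\mathcal E$ to exactly $\mathcal E^{\mathcal T}$.

2. Suppose no step is possible. As Refute and Confirm are impossible, Lemma 5.1 and (1) give $\mathcal R=\mathcal R^{\mathcal T}$ and $\mathcal E=\mathcal E^{\mathcal T}$. As Expand is impossible, all clauses in $\mathcal V^{\mathcal T}\setminus\mathcal E^{\mathcal T}$ are expanded. By Lemma 4.1, $\mathcal R\cup\mathcal E$ contains every clause of $\mathcal T$, including $\lfloor s\rfloor$.

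3. All clauses reachable from $\lfloor s\rfloor$ are subsets of the least universe containing $s$, which has $N\le 2|s|$ elements. So $\mathcal T$ has at most $2^N$ clauses, each with at most $N$ outgoing links in $\mathcal T$ and at most $2N$ demands. Every step adds a link to $\mathcal T$ or a clause to $\mathcal R$ or $\mathcal E$, so there are at most $(N+2)2^N$ steps. Missing links are found by inspecting each clause. The existence of a run or plan within a given set is a reachability question in the graph of demands and moves. Hence each kind of step can be tried and executed in time polynomial in the size of $\mathcal T$.

4. At the end, $\lfloor s\rfloor\in\mathcal R\cup\mathcal E$, so $\mathcal T$ is a certificate by (1). If $\lfloor s\rfloor\in\mathcal E$, then $s$ is satisfiable by Theorem 6.1. Otherwise $\lfloor s\rfloor\in\mathcal R$, and $s$ is unsatisfiable by Theorem 7.1. ∎

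With any selection strategy that itself runs in exponential time, IDP thus decides K\* in deterministic exponential time, which is worst-case optimal. By Lemma 5.1 and the argument for (3), a certificate can be checked in time polynomial in its size. Every certificate for $s$ also results from some execution: add its links in order of their distance from $\lfloor s\rfloor$, and prune afterwards.

## 9 Restricted Expansion

Call a clause **relevant** if it can be reached from $\lfloor s\rfloor$ by a path in $\mathcal T$ all of whose clauses lie outside $\mathcal R\cup\mathcal E$. Kaminski and Smolka remark that other clauses need not be expanded. The argument for Lemma 4.1 proves this as well, if we join runs to plans at the earliest opportunity.

**Proposition 9.1** Theorem 8.1 remains true if Expand is restricted to links with a relevant source.

**Proof** Only part (2) is affected. Suppose $\lfloor s\rfloor\notin\mathcal R\cup\mathcal E$ and no step is possible. As before, $\mathcal R=\mathcal R^{\mathcal T}$ and $\mathcal E=\mathcal E^{\mathcal T}$. The set $Y$ of relevant clauses contains $\lfloor s\rfloor$, is contained in $\mathcal V^{\mathcal T}$, and consists of expanded clauses.

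Take a demand of a clause in $Y$ and a plan for it within $\mathcal V^{\mathcal T}$. Until the plan enters $\mathcal E$, it stays in $Y$, where no demand is open. So it has a prefix within $Y\cup\mathcal E$ that ends in $\checkmark$ or in a demand of a clause in $\mathcal E$. In the second case, append a run within $\mathcal E$. This shows that $Y\cup\mathcal E$ is evident. Hence $\lfloor s\rfloor\in\mathcal E^{\mathcal T}=\mathcal E$, contrary to our assumption. ∎
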